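\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Guiding example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dobs}{\mathcal{D}_{\textit{obs}}}
\newcommand{\Dint}{\mathcal{D}_{\textit{int}}}
\newcommand{\prv}{\pi_{\textit{prv}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}

\title{Closing the Causal Bounds: Recovering a POMDP Transition Model\\
from a Privileged Expert with Memory}
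\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns a POMDP by watching an expert faces confounding when the
expert sees the hidden state. Gasse, Grasset, Gaudron and Oudeyer (2021) let the
expert use both the hidden state and the entire history. They prove that a latent
model fitted to unlimited observational data has its causal predictions confined
to an interval, which typically becomes vacuous as the horizon grows. Can this
interval be closed? We show that it can, for the same estimator and the same
family of models. Under a rank condition on two tables of observational
probabilities, the causal error of every model with no more states than the
environment is at most a constant times its observational error times the
horizon. The interval then reduces to the true value, which is learned at rate
$N^{-1/2}$ from $N$ observed episodes, with no intervention and no proxy
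assumption. We also determine when this is typical. With episodes of at least five
steps and a latent space of size $|\cZ|\ge|\cS|$, the causal model is identified
for almost every environment and expert if and only if $|\cZ|=|\cS|$ and
$(|\cA|-1)|\cS|\le|\cA||\cO|-2$. The number of states need not be known, since it
suffices to keep the smallest model that fits.
\end{abstract}

\section{Introduction}

An apprentice who watches a physician sees prescriptions and outcomes, but not
everything that the physician knew when prescribing. One such record mixes the
effect of a treatment with the reasons for choosing it. The physician also has a
memory, however, and treats similar patients differently according to what
happened at earlier visits, while the disease obeys the same laws throughout. Is
this variation enough to separate the laws from the physician's habits?

Gasse et al.\ \cite{gasse} formalise this situation in model-based reinforcement
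learning (RL). Their expert acts in a Partially-Observable Markov Decision Process
(POMDP) through an arbitrary function of the history and of the hidden state, and
their learner fits a latent model by maximum likelihood. Their main theorem places
the resulting causal predictions in an interval of width
$1-\prod_t p(a_t|h_t,i=0)$, where $i=0$ marks the observational regime. No bound
that ignores the size of the latent space can close this interval, since it is
already sharp for one step \cite{manski}. Existing methods that do identify the
causal model restrict what the expert may look at (Section~\ref{sec:related}).

We use two features of the model of \cite{gasse} that its bounds leave aside: the
latent space has a given size, and the dynamics are the same after every history.
We make three contributions.
\begin{enumerate}
\item We show that the futures which privileged experts can produce span a linear
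space of bounded dimension. Two ranks of the observational distribution certify
that the observed expert has explored all of this space
(Section~\ref{sec:flows}).
\item Under this rank condition, we replace the interval by a bound that is
proportional to the observational fitting error and linear in the horizon
(Theorem~\ref{th:bound}). This gives exact recovery in the limit, and a
finite-sample guarantee for the estimator of \cite{gasse}
(Corollary~\ref{cor:finite}).
\item We find all sizes $|\cS|,|\cA|,|\cO|,|\cZ|$ for which the interval closes on
almost every instance. For all other sizes, on almost every instance, not one
transition probability is identified (Theorem~\ref{th:threshold}).
\end{enumerate}

\section{Background}

\subsection{Notation}

The state, action and observation spaces $\cS,\cA,\cO$ have finite sizes
$k,m,n\ge2$. An unmarked norm $\norm{\cdot}$ is the $\ell_1$ norm, $\mathbf 1$ is
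the all-ones vector, $e_s$ is a basis vector, and $a^\circ$ is a fixed action. A
table is \emph{positive} if all its entries are strictly positive. ``Almost every''
refers to Lebesgue measure on the relevant product of probability simplices.

\subsection{POMDPs and the two regimes}

A POMDP is a triple $\theta=(\mu,E,(P_a)_{a\in\cA})$. Here $\mu\in\R^k$ is the
initial distribution, and $E[o,s]=p(o|s)$ and $P_a[s',s]=p(s'|s,a)$ are
column-stochastic. Rewards are part of the observations. Let $D_o$ be the diagonal
matrix formed from row $o$ of $E$. For every $y\in\R^k$,
\begin{equation}\label{eq:basic}
\textstyle\sum_o D_oy=y,\qquad \sum_o\norm{D_oy}=\norm y,\qquad
\norm{P_ay}\le\norm y .
\end{equation}
A history is $h_t=(o_0,a_0,\dots,o_t)$, and an episode is a history $h_H$.

In the \emph{observational regime} ($i=0$), actions come from an unknown privileged
policy $\prv(a_t|h_t,s_t)$, which we call the expert. We write $p^0$ for the law of
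the resulting process, of which only the episode is recorded. In the
\emph{interventional regime} ($i=1$), actions come from a standard policy
$\pi(a_t|h_t)$. The law of $h_T$ is then
\begin{equation}\label{eq:forward}
p^\pi_T(h_T)=\pi(h_T)\,\one f(h_T),\qquad
f(h_T)=D_{o_T}P_{a_{T-1}}\cdots D_{o_1}P_{a_0}D_{o_0}\mu,
\end{equation}
where $\pi(h_T)=\prod_{t<T}\pi(a_t|h_t)$. The causal transition model is
$p(o_{t+1}|h_t,a_t,i=1)=\one f(h_{t+1})/\one f(h_t)$. These formulas make sense at
all times, including times beyond $H$.

\subsection{The augmented model and its bounds}

Following \cite{gasse}, a model $q\in\cQ$ consists of a POMDP
$\theta'=(\mu',E',(P'_a))$ on a finite latent space $\cZ$, an arbitrary privileged
policy $q(a_t|h_t,z_t,i=0)$, an arbitrary standard policy $q(a_t|h_t,i=1)$, and a
regime probability $q(i)$. We define $q^0$ and $q^\pi_T$ as above, and use primes
for other objects attached to $q$. The estimator $\hat q$ maximises over $\cQ$ the
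joint likelihood of an observational dataset $\Dobs$ and an interventional dataset
$\Dint$.

We say that $q$ \emph{fits} if $q^0$ and $p^0$ give the same law to episodes. This
is the property of $\hat q$ that \cite{gasse} uses when $|\cZ|\ge|\cS|$ and
$|\Dobs|\to\infty$. Their Theorem~1 states that such a model satisfies
\begin{equation}\label{eq:old}
0\le\prod_{t<T}q(o_{t+1}|h_t,a_t,i=1)-\prod_{t<T}p^0(a_t,o_{t+1}|h_t)
\le1-\prod_{t<T}p^0(a_t|h_t)
\end{equation}
whenever $p^0(h_{T-1},a_{T-1})>0$.

\begin{example}
We adapt the light and buttons of \cite{gasse} to a sequential task. A light starts
red or green with equal probability. Button A keeps its colour with probability
$0.9$, and button B changes it with probability $0.9$. The learner has a sensor that
reports the colour correctly with probability $0.8$. The expert sees the light, and
at time $0$ presses A with probability $0.9$ on red and $0.4$ on green. The sensor
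first reads red. Which button is more likely to make it read red again? The true
probabilities are $0.644$ for A and $0.356$ for B. The bounds \eqref{eq:old} give
$[0.5536,0.7536]$ and $[0.1096,0.9096]$, so they do not decide.
\end{example}

\section{Privileged control as linear algebra}\label{sec:flows}

Fix a cut time $u\ge1$ and a depth $\ell\ge1$ with $u+\ell\le H$, and put
\[
c=(m-1)\sum_{j=0}^{\ell-1}(mn)^j .
\]
A \emph{word} $\varphi$ is a sequence of $|\varphi|$ pairs $(a,o)$. The empty word
is $\emptyset$.

\subsection{Flows and bundles}

A \emph{flow} of $\theta$ is a family $x$ of vectors $x_{\varphi,a}\in\R^k$, of
arbitrary sign, indexed by words with $|\varphi|<\ell$ and by actions, such that
\begin{equation}\label{eq:flow}
\sum_{b\in\cA}x_{\varphi(a,o),\,b}=D_oP_a\,x_{\varphi,a}
\qquad(|\varphi|\le\ell-2).
\end{equation}
Its \emph{root} $\rho x\in\R^k$ and its \emph{output} $Fx$, a vector indexed by
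words of length $\ell$, are
\[
\rho x=\sum_ax_{\emptyset,a},\qquad
(Fx)(\varphi(a,o))=\one D_oP_a\,x_{\varphi,a}\quad(|\varphi|=\ell-1).
\]
By \eqref{eq:flow}, the entries of $Fx$ sum to $\one\rho x$. A \emph{bundle} with
\emph{base} $w\in\R^k$ is a family of flows $(x^o)_{o\in\cO}$ with $\rho x^o=D_ow$
for all $o$. Its output is $(Fx^o)_o$. Flows and bundles form vector spaces that do
not depend on the expert.

Every history $h=h_t$ with $t+\ell\le H$ defines a flow
\begin{equation}\label{eq:realised}
x^h_{\varphi,a}(s)=p^0\bigl(h\varphi,\ A_{t+|\varphi|}=a,\ S_{t+|\varphi|}=s\bigr),
\end{equation}
whose output is $(p^0(h\varphi))_{|\varphi|=\ell}$. Likewise, every \emph{past}
$g=(o_0,a_0,\dots,o_{u-1},a_{u-1})$ defines a bundle $(x^{(g,o)})_o$ with base
$w_g(s)=p^0(g,S_u=s)$.

\subsection{The rank condition}

Write a history $h_{u+\ell}$ as $(g,o,\varphi)$, and arrange its probabilities in
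two matrices,
\[
U[\varphi,(g,o)]=V[(o,\varphi),g]=p^0(g,o,\varphi).
\]

\begin{proposition}\label{prop:rank}
For every expert, $\rank U\le k(1+c)$ and $\rank V\le k(1+nc)$. If both are
equalities, then $F$ is injective, the column space of $U$ is the set of all outputs
of flows, and the column space of $V$ is the set of all outputs of bundles.
\end{proposition}

\begin{proof}
In a flow we may choose freely every $x_{\emptyset,a}$, and every $x_{\varphi,a}$
with $\varphi\ne\emptyset$ and $a\ne a^\circ$. Equation \eqref{eq:flow} then
determines the rest. Flows therefore have dimension $k(1+c)$. The map $\rho$ is
onto, so its kernel has dimension $kc$, and bundles have dimension $k+nkc$. By
\eqref{eq:realised}, the columns of $U$ are outputs of flows and the columns of $V$
are outputs of bundles. All the claims follow by comparing dimensions.
\end{proof}

\begin{definition}
The observational law is \emph{saturated} at $(u,\ell)$ if both rank bounds are
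equalities. We then write $\sigma$ for the smallest nonzero singular value of $U$
or $V$.
\end{definition}

The entries of each matrix are nonnegative and sum to one, so $0<\sigma\le1$.
Saturation can be certified from the observational law. A learner who assumes only
$|\cZ|\ge|\cS|$, and finds the ranks $|\cZ|(1+c)$ and $|\cZ|(1+nc)$, knows by
Proposition~\ref{prop:rank} that $|\cZ|=|\cS|$ and that the law is saturated.

\section{Recovering the causal model from observational data}

\subsection{Problem statement}

For $q\in\cQ$, let $\delta(q)$ be the $\ell_1$ distance between the laws of
$h_{u+\ell}$ under $q^0$ and $p^0$. We want to bound the causal error of $q$ in
terms of $\delta(q)$. The difficulty is that $q$ may explain the data with a
different confounded policy at every history.

To cover latent spaces of any size, let $\kappa(q)\in[1,\infty]$ be the least
constant such that
\begin{equation}\label{eq:kappa}
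\sum_a\norm{x'_{\emptyset,a}}\le\kappa(q)\,\norm{F'x'}
\quad\text{for every flow $x'$ of $\theta'$},
\end{equation}
with $\kappa(q)=\infty$ if no constant works. It depends only on the tables of $q$.

\subsection{Theoretical guarantees}

Our first result replaces \eqref{eq:old}.

\begin{theorem}\label{th:bound}
Assume that the observational law is saturated. Let $q\in\cQ$, let $T\ge0$, and let
$\pi$ be a standard policy. If $|\cZ|\le|\cS|$, then
\begin{equation}\label{eq:main}
\norm{q^\pi_T-p^\pi_T}\le\frac{32\,(T+1)}{\sigma^2}\,\delta(q).
\end{equation}
For a latent space of any size, if $\kappa(q)<\infty$, then
\begin{equation}\label{eq:main2}
\norm{q^\pi_T-p^\pi_T}\le\frac{16\,(T+1)\,\kappa(q)}{\sigma}\,\delta(q).
\end{equation}
In particular, in either case, a model that fits satisfies
\[
\prod_{t<T}q(o_{t+1}|h_t,a_t,i=1)=\prod_{t<T}p(o_{t+1}|h_t,a_t,i=1)
\]
for every $T$ and every history for which the right side is defined.
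\end{theorem}

\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

The idea is that, under saturation, the outcome of any $\ell$-step experiment is a
signed combination of futures observed after different pasts. A model that
reproduces the observations must reproduce these combinations, and with only $k$
states it has just one way to do so. Appendix~\ref{app:recover} turns this into a
recovery procedure that uses only linear algebra.

Since the theorem tolerates an inexact fit, it also applies to finite samples.

\begin{corollary}\label{cor:finite}
Assume saturation, and truncate all episodes so that $H=u+\ell$. Put $K=n(mn)^H$.
Let $\Dobs$ consist of $N$ i.i.d.\ episodes, with empirical law $\bar p^0$.
\begin{enumerate}
\item[(a)] Let $|\cZ|=|\cS|$, and let $\Dint$ consist of any number, possibly zero,
of i.i.d.\ episodes of a standard policy. For every $T$, the maximum likelihood
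estimator satisfies
\[
\mathbb E\sup_\pi\norm{\hat q^\pi_T-p^\pi_T}\le\frac{96\,(T+1)}{\sigma^2}
\sqrt{\frac KN}.
\]
\item[(b)] Let $\beta\in(0,1)$ and $r=(\sqrt K+\sqrt{2\log(1/\beta)})/\sqrt N$.
Among models of all sizes whose observational episode law is within $\ell_1$
distance $r$ of $\bar p^0$, let $\tilde q$ have the fewest latent states. With
probability at least $1-\beta$, we have
$\norm{\tilde q^\pi_T-p^\pi_T}\le64(T+1)r/\sigma^2$ for all $T$ and $\pi$. This rule
uses neither $|\cS|$ nor $\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
All laws in this proof are laws of episodes, which take $K$ values.

(a) Let $N_1=|\Dint|$, and use the superscript $1$ for the interventional regime.
Comparing the likelihood of $\hat q$ with that of the true model, equipped with the
same regime probability, gives
\[
N\,\mathrm{KL}(\bar p^0\Vert\hat q^0)\le
N\,\mathrm{KL}(\bar p^0\Vert p^0)+N_1\,\mathrm{KL}(\bar p^1\Vert p^1).
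\]
Since $\mathrm{KL}\le\chi^2$, each term on the right has expectation at most $K-1$.
The inequalities of Pinsker and Jensen give
$\mathbb E\norm{\bar p^0-\hat q^0}\le2\sqrt{K/N}$, and the Cauchy--Schwarz
inequality gives $\mathbb E\norm{\bar p^0-p^0}\le\sqrt{K/N}$. Thus
$\mathbb E\,\delta(\hat q)\le3\sqrt{K/N}$, and we apply \eqref{eq:main}.

(b) Changing one episode changes $\norm{\bar p^0-p^0}$ by at most $2/N$. By
McDiarmid's inequality, this distance is at most $r$ with probability at least
$1-\beta$. On that event the true model is a candidate, so $\tilde q$ has at most
$k$ states, and $\delta(\tilde q)\le2r$. We apply \eqref{eq:main} again.
\end{proof}

\subsection{When do the bounds close?}

We first give conditions on the environment under which almost every expert
produces a saturated law.

\begin{proposition}\label{prop:sat}
Let $\theta$ be positive.
\begin{enumerate}
\item[(a)] If $F$ is injective at depth $\ell$ and $H\ge2\ell+1$, then the law is
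saturated at $(\ell+1,\ell)$ for almost every expert.
\item[(b)] Suppose that $E$ has rank $k$, that every $P_a$ is invertible, and that
$H\ge3$. Let the first action follow any positive rule $\prv(a_0|s_0)$. Then the law
is saturated at $(2,1)$ for almost every time-homogeneous rule
$\prv(a_t|s_t,o_{t-1},a_{t-1},o_t)$ for the later actions.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

In case (b), one step of memory suffices. The learner need not know that the memory
is short, because Theorem~\ref{th:bound} covers competing models with arbitrary
policies. There are also three obstructions to identification.

\begin{proposition}\label{prop:neg}
Fix any finite $H$.
\begin{enumerate}
\item[(a)] \emph{(One spare state.)} Let $s\in\cS$, $a\in\cA$ and $\lambda\in(0,1)$
satisfy $\prv(a|h,s)\le1-\lambda$ for all $h$. For every distribution $\nu$ on
$\cS$, some model with $k+1$ states fits and has the interventional laws of the
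POMDP obtained from $\theta$ by replacing the column $P_ae_s$ with
$(1-\lambda)P_ae_s+\lambda\nu$.
\item[(b)] \emph{(Too many true states.)} Suppose that $(m-1)k\ge mn-1$. For almost
every $\theta$ and every positive expert, every $k$-state POMDP $\theta'$ close
enough to $\theta$ with $E'\mu'=E\mu$ belongs to a model that fits.
\item[(c)] \emph{(No memory.)} Suppose that $\theta$ is positive, that its
transition matrices are invertible, and that the expert follows a positive rule
$\prv(a_t|s_t)$. Fix an action $a$. Every stochastic matrix $P'_a$ close enough to
$P_a$ belongs to a $k$-state model that fits and has $\mu'=\mu$ and $E'=E$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

The positive and negative results meet exactly.

\begin{theorem}\label{th:threshold}
Let $H\ge5$ and $|\cZ|\ge|\cS|$. The following holds for almost every pair
$(\theta,\prv)$.
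\begin{enumerate}
\item[(a)] Suppose that $|\cZ|=|\cS|$ and
\begin{equation}\label{eq:threshold}
(|\cA|-1)\,|\cS|\le|\cA|\,|\cO|-2 .
\end{equation}
Then the law is saturated, at $(2,1)$ if $|\cS|\le|\cO|$ and at $(3,2)$ otherwise.
Every model that fits has the true causal transition model.
\item[(b)] In all other cases, for every $(h_t,a_t,o_{t+1})$, the values of
$q(o_{t+1}|h_t,a_t,i=1)$ over the models that fit contain an open interval around
the true value.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

At each history the expert has $(m-1)k$ free parameters, while the next action and
observation have $mn-1$ free probabilities. Condition \eqref{eq:threshold} says that
the first number is smaller than the second. A surplus of one is thus enough for
global identification. The condition allows more states than observations, up to
$2|\cO|-2$ when there are two actions.

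\begin{example}
For the light, $k=m=n=2$ and \eqref{eq:threshold} holds. Suppose that after time $0$
the expert also takes into account the last two sensor readings and the last button
pressed. By Proposition~\ref{prop:sat}(b), for almost every such rule, three-step
episodes give $\rank U=4$ and $\rank V=6$. Every two-state model that fits then
predicts exactly $0.644$ for A and $0.356$ for B, although the learner has never
pressed a button. If the expert never presses A with probability above $0.9$, then
Proposition~\ref{prop:neg}(a) provides a three-state model that fits equally well
and predicts $0.6008$ for A.
\end{example}

\section{Related work}\label{sec:related}

The bounds \eqref{eq:old} are a sequential form of those of Manski \cite{manski}.
Zhang and Bareinboim \cite{zb19,zb20} derive bounds of this kind for dynamic
treatment regimes and use them to speed up online learning. Alvarez and Ferrando
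\cite{af} obtain sharp bounds on the value of a regime when each confounder acts for
one stage only. These works do not limit the size of the confounder, and their
intervals have positive width in general. Theorems~\ref{th:bound}
and~\ref{th:threshold} identify when a finite, persistent hidden state reduces the
width to zero.

Point identification in confounded POMDPs usually rests on the proxy method of Miao
et al.\ \cite{miao}. In \cite{tenn,nair,shi} the expert depends on the hidden state
only, so that past and present observations can serve as proxies. Bennett and Kallus
\cite{bk} treat more general choices of proxies, subject to conditional
independence assumptions. An expert who reads all of $h_t$ violates these
independences in general. Hu and Shum \cite{hushum} identify dynamic choice models
with a hidden state from five periods of data, assuming that the observed and hidden
variables are jointly Markov. Each of these results identifies the model within a
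restricted class of experts. To our knowledge, Theorem~\ref{th:bound} is the first
to do so within the full class $\prv(a_t|h_t,s_t)$. The approaches are
complementary, since by Proposition~\ref{prop:neg}(c) a memoryless expert does not
identify the model within this full class. For unconfounded data, Zhang et al.\
\cite{zazj} convert likelihood gaps into parameter errors, in the same spirit as
\eqref{eq:main}.

Several of our tools come from elsewhere. Flows are a signed version of the sequence
form of extensive games \cite{kmv}. The principle that sufficiently varied
trajectories span all behaviours of a system is the fundamental lemma of Willems et
al.\ \cite{willems}, and \eqref{eq:kappa} resembles observability with unknown
inputs \cite{hautus}. Past--future matrices, recovery up to a change of basis, and
the propagation of $\ell_1$ errors are standard in spectral learning \cite{hkz}.
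Generic identifiability through polynomial conditions and Vandermonde matrices
follows Allman et al.\ \cite{amr}.

\section{Discussions}

For almost every instance with sizes satisfying \eqref{eq:threshold}, observational
data alone determine the causal model among latent models of minimal size. The
choice of $|\cZ|$ is therefore a causal assumption, as a single spare state destroys
identification. With a larger latent space, \eqref{eq:main2} shows that it suffices
to control $\kappa(q)$.

Our guarantees do not cover every instance. Saturation fails for memoryless experts
and when $E$ has a zero entry, which excludes the benchmarks of \cite{gasse}. The
constant $\sigma$ can be small, and we do not claim that the exponent in
$\sigma^{-2}$ is optimal. Corollary~\ref{cor:finite} concerns global optimisers, and
we report no experiments. Two natural next steps are to allow known zeros in $E$,
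and to compute the sharp bounds for each fixed $|\cZ|>|\cS|$.

\begin{thebibliography}{99}\small
\bibitem{gasse} M. Gasse, D. Grasset, G. Gaudron and P.-Y. Oudeyer. Causal
reinforcement learning using observational and interventional data.
arXiv:2106.14421, 2021. See also: Using confounded data in latent model-based
reinforcement learning, \emph{TMLR}, 2023.
\bibitem{manski} C. F. Manski. Nonparametric bounds on treatment effects.
\emph{American Economic Review}, 80(2), 1990.
\bibitem{zb19} J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in
dynamic treatment regimes. \emph{NeurIPS}, 2019.
\bibitem{zb20} J. Zhang and E. Bareinboim. Designing optimal dynamic treatment
regimes: a causal reinforcement learning approach. \emph{ICML}, 2020.
\bibitem{af} A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic
treatment regimes. arXiv:2609.06397, 2026.
\bibitem{miao} W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal
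effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105(4),
2018.
\bibitem{tenn} G. Tennenholtz, U. Shalit and S. Mannor. Off-policy evaluation in
partially observable environments. \emph{AAAI}, 2020.
\bibitem{nair} Y. Nair and N. Jiang. A spectral approach to off-policy evaluation
for POMDPs. arXiv:2109.10502, 2021.
\bibitem{shi} C. Shi, M. Uehara, J. Huang and N. Jiang. A minimax learning approach
to off-policy evaluation in confounded partially observable Markov decision
processes. \emph{ICML}, 2022.
\bibitem{bk} A. Bennett and N. Kallus. Proximal reinforcement learning: efficient
off-policy evaluation in partially observed Markov decision processes.
\emph{Operations Research}, 2024.
\bibitem{hushum} Y. Hu and M. Shum. Nonparametric identification of dynamic models
with unobserved state variables. \emph{Journal of Econometrics}, 171(1), 2012.
\bibitem{zazj} J. Zhang, S. Amin, J. Zhang and P. Jaillet. From likelihood
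convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.
\bibitem{kmv} D. Koller, N. Megiddo and B. von Stengel. Efficient computation of
equilibria for extensive two-person games. \emph{Games and Economic Behavior},
14(2), 1996.
\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note
on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 2005.
\bibitem{hautus} M. L. J. Hautus. Strong detectability and observers. \emph{Linear
Algebra and its Applications}, 50, 1983.
\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning
hidden Markov models. \emph{Journal of Computer and System Sciences}, 78(5), 2012.
\bibitem{amr} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of
parameters in latent structure models with many observed variables. \emph{Annals of
Statistics}, 37(6A), 2009.
\end{thebibliography}

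\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:bound}}\label{app:bound}

We use two constructions, both available in any POMDP.

For a vector $y$, let $x[y]$ be the unique flow with root $y$ whose entries vanish
at every action other than $a^\circ$. It is linear in $y$, and
$\norm{Fx[y]}\le\norm y$ by \eqref{eq:basic}.

Given an action $a$, a vector $y$, and a bundle $(x^o)_o$ with base $P_ay$, their
\emph{graft} is the flow $x$ with
\[
x_{\emptyset,a}=y,\qquad x_{(a,o)\varphi,\,b}=x^o_{\varphi,b}\quad
(|\varphi|\le\ell-2),
\]
and all other entries zero. Its root is $y$. If $v=(v^o)_o$ is the output of the
bundle, then the output of the graft is $\Gamma_av$, where
\[
(\Gamma_av)((a,o)\varphi)=\sum_{b,\bar o}v^o(\varphi(b,\bar o))
\quad(|\varphi|=\ell-1),
\]
and $\Gamma_av$ vanishes on words that start with another action. Indeed, the sum
equals $\one\sum_bx^o_{\varphi,b}$, and we apply \eqref{eq:flow} if $\ell\ge2$, or
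$\rho x^o=D_oP_ay$ if $\ell=1$. The linear map $\Gamma_a$ does not depend on the
POMDP, and $\norm{\Gamma_av}\le\sum_o\norm{v^o}$.

Throughout, $\delta=\delta(q)$ and $\eta=\delta/\sigma$.

\paragraph{Step 1: transferring flows to the model $q$.}
Let $U'$ be the analogue of $U$ for $q$, and let $x'^h$ be the flows
\eqref{eq:realised} of $q$. For a flow $x$ of $\theta$, put $\gamma=U^\dagger Fx$,
where $U^\dagger$ is the pseudo-inverse. By Proposition~\ref{prop:rank}, $Fx$ is in
the column space of $U$. Hence
\begin{equation}\label{eq:gamma}
U\gamma=Fx,\qquad\norm\gamma_\infty\le\norm\gamma_2\le\norm{Fx}/\sigma .
\end{equation}
Define $\Psi x=\sum_{g,o}\gamma_{(g,o)}\,x'^{(g,o)}$. This is a flow of $\theta'$,
it is linear in $x$, and its output is $U'\gamma$. The absolute values of the
entries of $U'-U$ sum to $\delta$, so
\begin{equation}\label{eq:psi}
\norm{F'\Psi x-Fx}\le\delta\norm\gamma_\infty\le\eta\norm{Fx}.
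\end{equation}
The same argument with $V$ gives, for every bundle $(x^o)$ of $\theta$, a
\emph{matched} bundle $(x'^o)$ of $\theta'$ such that
\begin{equation}\label{eq:match}
\sum_o\norm{F'x'^o-Fx^o}\le\eta\sum_o\norm{Fx^o}.
\end{equation}

Until Step~5, assume that $\kappa=\kappa(q)$ is finite, and put
$\varepsilon=2\kappa\eta$. Let $w'$ be the base of the matched bundle. Applying
\eqref{eq:kappa} to $\Psi x^o-x'^o$, and using \eqref{eq:psi} and \eqref{eq:match},
we get
\begin{equation}\label{eq:roots}
\sum_o\norm{\rho\Psi x^o-D'_ow'}\le\varepsilon\sum_o\norm{Fx^o}.
\end{equation}

\paragraph{Step 2: the root of $\Psi x$ is nearly determined by the root of $x$.}
Suppose that $\rho x=0$, and let $y'=\rho\Psi x$. Fix $o$. Placing $x$ in position
$o$ and zero elsewhere gives a bundle with base $0$. By \eqref{eq:roots}, there is a
vector $w'$ with
\[
\norm{y'-D'_ow'}+\norm{(I-D'_o)w'}\le\varepsilon\norm{Fx}.
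\]
Now $(I-D'_o)y'=(I-D'_o)(y'-D'_ow')+D'_o(I-D'_o)w'$, and both $D'_o$ and $I-D'_o$
are diagonal with entries in $[0,1]$. Thus
$\norm{(I-D'_o)y'}\le\varepsilon\norm{Fx}$. Summing over $o$ gives
$(n-1)\norm{y'}\le n\varepsilon\norm{Fx}$, and so
$\norm{y'}\le2\varepsilon\norm{Fx}$.

Define a linear map $G:\R^k\to\R^{|\cZ|}$ by $Gy=\rho\Psi x[y]$. Applying the last
bound to $x-x[y]$ shows that
\begin{equation}\label{eq:G}
\norm{\rho\Psi x-Gy}\le4\varepsilon\norm y
\quad\text{whenever $\rho x=y$ and $\norm{Fx}\le\norm y$.}
\end{equation}

\paragraph{Step 3: $G$ nearly carries $\theta$ to $\theta'$.}
We claim that, for all $w,y\in\R^k$ and all actions $a$,
\begin{align}
|\one Gy-\one y|&\le\eta\norm y,\label{eq:mass}\\
\textstyle\sum_o\norm{GD_ow-D'_oGw}&\le2\varepsilon\norm w,\label{eq:emis}\\
\norm{GP_ay-P'_aGy}&\le6\varepsilon\norm y,\label{eq:trans}\\
\norm{G\mu-\mu'}&\le5\varepsilon.\label{eq:init}
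\end{align}
Inequality \eqref{eq:mass} follows from \eqref{eq:psi} applied to $x[y]$, because an
output and its root have the same sum.

For \eqref{eq:emis}, consider the bundle $(x[D_ow])_o$. Its output has norm at most
$\norm w$. If $w'$ is the base of its matched bundle, then \eqref{eq:roots} reads
$\sum_o\norm{GD_ow-D'_ow'}\le\varepsilon\norm w$. The triangle inequality then gives
\begin{equation}\label{eq:base}
\norm{Gw-w'}\le\varepsilon\norm w .
\end{equation}
These two bounds and \eqref{eq:basic} imply \eqref{eq:emis}.

For \eqref{eq:trans}, note first that $P'_a$ is invertible. Indeed, if $P'_az=0$,
then the family with $x'_{\emptyset,a}=z$ and all other entries zero is a flow with
zero output, so $z=0$ by \eqref{eq:kappa}. Now take the bundle of the previous
paragraph with $w=P_ay$, and let $x$ be its graft with $a$ and $y$. In $\theta'$,
let $x'$ be the graft of the matched bundle with $a$ and $y'=(P'_a)^{-1}w'$. The
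properties of $\Gamma_a$ and \eqref{eq:match} give
\[
\norm{Fx}\le\norm y,\qquad\norm{F'x'-Fx}\le\eta\norm y .
\]
By \eqref{eq:psi} and \eqref{eq:kappa}, we have
$\norm{y'-\rho\Psi x}\le\varepsilon\norm y$. By \eqref{eq:G}, it follows that
$\norm{y'-Gy}\le5\varepsilon\norm y$. Together with \eqref{eq:base}, this gives
\[
\norm{GP_ay-P'_aGy}\le\norm{Gw-w'}+\norm{P'_a(y'-Gy)}\le6\varepsilon\norm y .
\]

For \eqref{eq:init}, let $x$ and $x'$ be the sums of the flows \eqref{eq:realised}
over all histories $h=(o_0)$, for $p$ and for $q$ respectively. Their roots are
$\mu$ and $\mu'$. Their outputs are the two observational laws of
$(a_0,o_1,\dots,o_\ell)$, which are at distance at most $\delta\le\eta$. By
\eqref{eq:psi} and \eqref{eq:kappa}, we have
$\norm{\mu'-\rho\Psi x}\le\varepsilon$. Then \eqref{eq:G} gives \eqref{eq:init}.

\paragraph{Step 4: propagating the error.}
With the notation of \eqref{eq:forward}, let
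\[
d_t=\sum_{h_t}\pi(h_t)\,\norm{f'(h_t)-Gf(h_t)} .
\]
By \eqref{eq:init} and \eqref{eq:emis}, we have $d_0\le7\varepsilon$. For
$f=f(h_t)$ and $f'=f'(h_t)$,
\[
D'_oP'_af'-GD_oP_af
=D'_oP'_a(f'-Gf)+D'_o(P'_aG-GP_a)f+(D'_oG-GD_o)P_af .
\]
By \eqref{eq:basic}, \eqref{eq:trans} and \eqref{eq:emis}, the norms of these
vectors sum over $o$ to at most $\norm{f'-Gf}+8\varepsilon\norm f$. We weight by
$\pi(h_t)\pi(a|h_t)$ and sum, using $\sum_{h_t}\pi(h_t)\norm{f(h_t)}=1$. This gives
$d_{t+1}\le d_t+8\varepsilon$. Finally, by \eqref{eq:mass} and
$\eta\le\varepsilon$,
\[
\norm{q^\pi_T-p^\pi_T}\le d_T+\eta\le8(T+1)\varepsilon,
\]
which is \eqref{eq:main2}.

\paragraph{Step 5: a model with at most $k$ states is well conditioned.}
Let $|\cZ|\le k$. If $\eta>1/2$, the right side of \eqref{eq:main} exceeds $2$ and
there is nothing to prove. Otherwise \eqref{eq:psi}, which did not use $\kappa$,
gives $\norm{F'\Psi x}\ge\norm{Fx}/2$. Since $F$ is injective, so is $\Psi$. The
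flows of $\theta'$ have dimension $|\cZ|(1+c)\le k(1+c)$, so $\Psi$ is also onto.
Any flow of $\theta'$ can therefore be written $x'=\Psi x$, and \eqref{eq:gamma}
gives
\[
\sum_a\norm{x'_{\emptyset,a}}\le\norm\gamma_\infty\sum_{g,o}q^0(g,o)
\le\frac{\norm{Fx}}\sigma\le\frac2\sigma\norm{F'x'} .
\]
Thus $\kappa(q)\le2/\sigma$, and \eqref{eq:main} follows from \eqref{eq:main2}. For
the last statement of the theorem, take $\delta=0$ and let $\pi$ play a fixed
sequence of actions. \qed

\subsection{Computing the transition model}\label{app:recover}

Assume saturation, and let $L$ and $\Lambda$ be the column spaces of $U$ and $V$.
Let $L_0$ be the set of $v\in L$ such that, for every $o$, the vector with $v$ in
position $o$ and zero elsewhere lies in $\Lambda$.

We have $L_0=F(\ker\rho)$. The inclusion $\supseteq$ follows from
Proposition~\ref{prop:rank}. Conversely, let $Fx\in L_0$. Since $F$ is injective,
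placing $x$ in any position $o$ and zero elsewhere gives a bundle. The base of a
bundle is the sum of its roots, so $D_o\rho x=\rho x$ for every $o$. Summing over
$o$ gives $\rho x=n\rho x$, and hence $\rho x=0$.

Choose any linear map $R:L\to\R^k$ with kernel $L_0$. Then $RF=C\rho$ for some
invertible matrix $C$. Each $P_a$ is invertible, by the argument of Step~3. If
$v\in\Lambda$ is the output of a bundle with base $w$, we therefore have
$Rv^o=CD_ow$ and $R\Gamma_av=CP_a^{-1}w$. It follows that the linear equations
\[
\tilde D_o\sum_{\bar o}Rv^{\bar o}=Rv^o,\qquad
\tilde P_a\,R\Gamma_av=\sum_oRv^o\quad(v\in\Lambda),\qquad
\tilde{\mathbf 1}^\top Rv=\one v\quad(v\in L)
\]
have the unique solutions $\tilde D_o=CD_oC^{-1}$, $\tilde P_a=CP_aC^{-1}$ and
$\tilde{\mathbf 1}^\top=\one C^{-1}$. Applying $R$ to the observational law of
$(a_0,o_1,\dots,o_\ell)$ gives $\tilde\mu=C\mu$. When these quantities are
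substituted in \eqref{eq:forward}, the matrix $C$ cancels. The causal transition
model is thus obtained from $U$ and $V$ in a number of arithmetic operations
polynomial in their sizes.

\subsection{Proof of Proposition~\ref{prop:sat}}\label{app:sat}

The entries of $U$ and $V$ are polynomials in the expert's tables, and a nonzero
polynomial vanishes only on a null set. In each part it is therefore enough to find
one expert in the stated class whose law is saturated.

In both parts $F$ is injective. In (b) this holds because $\ell=1$ and
$Fx=(EP_ax_{\emptyset,a})_a$. Moreover, every flow $x$ occurs in any chosen position
$o$ of some bundle, namely one with base $D_o^{-1}\rho x$. Saturation thus follows
once the bundles defined by the pasts $g$ span the space of all bundles.

Let $\bar x[w]$ be the bundle with base $w$ that divides equally among the actions
at every node. It is linear in $w$, and positive when $w$ is positive. The bundles
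$\bar x[w]$ and the bundles with base zero together span all bundles.

\paragraph{Part (a).}
Here $u=\ell+1$. Injectivity of $F$ implies that every $P_a$ is invertible and that
$k(1+c)\le(mn)^\ell$. In particular, there are $k$ distinct histories $h^s$,
$s\in\cS$, at time $u-1$. Up to and including that time, let the expert act
uniformly, except at these histories. At $h^s$ it plays $a^\circ$ if the state is
$s$, and otherwise draws uniformly from the other actions.

Every past then has positive probability, so every $w_g$ is positive because the
$P_a$ are. For the $k$ pasts $(h^s,a^\circ)$, the vector $w_g$ is a nonzero multiple
of $P_{a^\circ}e_s$. These vectors form a basis of $\R^k$.

After a past $g$, the expert can realise any positive bundle $(x^o)$ with base
$w_g$. It suffices to set
\[
\prv\bigl(a\mid(g,o)\varphi,\,s\bigr)=
x^o_{\varphi,a}(s)\Big/\sum_bx^o_{\varphi,b}(s),
\]
as follows from \eqref{eq:flow} by induction on $|\varphi|$. Different pasts use
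different entries of $\prv$, so these choices can be made independently.

After the $k$ pasts above, we realise $\bar x[w_g]$. These bundles span
$\{\bar x[w]:w\in\R^k\}$. The total number of pasts is
$(mn)^{\ell+1}\ge nk(1+c)\ge k+nkc$, so at least $nkc$ pasts remain. After $nkc$ of
them, we realise $\bar x[w_g]+\lambda z_j$. Here $z_j$ runs through a basis of the
bundles with base zero, and $\lambda>0$ is small enough to preserve positivity. The
realised bundles span all bundles.

\paragraph{Part (b).}
The pair $j=(o_{t-1},a_{t-1})$ takes $mn\ge1+n(m-1)$ values. Choose distinct values
$j_0$ and $j(o,a)$, for $o\in\cO$ and $a\ne a^\circ$. Let the rule ignore the state
and be uniform, except that when $j=j(o,a)$ and $o_t=o$ it moves probability
$1/(2m)$ from $a^\circ$ to $a$.

Let $\Pi_a$ be the diagonal matrix with entries $\prv(a_0=a|s)$. For
$g=(o_0,a_0,o_1,a_1)$, the base $w_g$ is a positive multiple of
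$P_{a_1}D_{o_1}P_{a_0}\Pi_{a_0}D_{o_0}\mu$. The first four factors are invertible.
The vectors $D_{o_0}\mu$ span $\R^k$, since $E$ has rank $k$ and $\mu$ is positive.
So for each fixed $j=(o_1,a_1)$, the bases $w_g$ span $\R^k$.

The bundle defined by $g$ is the image of $w_g$ under a linear map that depends only
on $j$. From $j_0$, the span of these bundles contains every $\bar x[w]$. From
$j(o,a)$, it then contains, for every $w$, the bundle whose only nonzero entries are
$x^o_{\emptyset,a}=D_ow$ and $x^o_{\emptyset,a^\circ}=-D_ow$. Since $D_o$ is
invertible, the latter span the bundles with base zero. \qed

\subsection{The two sides of the threshold}

Define the linear map
\[
\Phi_\theta:(\R^k)^m\to\R^k\times(\R^n)^m,\qquad
\Phi_\theta((x_a)_a)=\Bigl(\sum_ax_a,\ (EP_ax_a)_a\Bigr).
\]
Its range lies in the hyperplane $Y=\{(y,(v_a)_a):\one y=\sum_a\one v_a\}$.

\begin{lemma}\label{lem:generic}
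The following holds for almost every $\theta$.
\begin{enumerate}
\item[(a)] If $k\le n$, then $F$ is injective at depth $1$.
\item[(b)] If $k>n$ and $(m-1)k\le mn-2$, then $F$ is injective at depth $2$.
\item[(c)] If $(m-1)k\ge mn-1$, then $\Phi_\theta$ maps onto $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the free coordinates of Proposition~\ref{prop:rank}, $F$ is a matrix with entries
polynomial in $\theta$. So is $\Phi_\theta$. Each claim says that some minor is
nonzero. The stochastic tables have nonempty interior in the affine space of real
tables with column sums one. It is therefore enough to give one example in that
affine space, with negative entries allowed.

For (a), take $E$ of rank $k$ and $P_a=I$.

The hypothesis of (b) can be written $0<m(k-n)\le k-2$, and that of (c) as
$m(k-n)\ge k-1$. In both cases $k>n$. Choose distinct numbers $\xi_s\in(0,1)$, label
the observations $0,\dots,n-1$, and set
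\[
E[o,s]=\binom{n-1}o\xi_s^{\,o}(1-\xi_s)^{n-1-o}.
\]
The rows of $E$ span the evaluations at $(\xi_s)_s$ of the polynomials of degree
less than $n$. Thus $\cN=\ker E$ has dimension $k-n$, and it lies in
$W_0=\{w:\one w=0\}$.

Let $\cN_a$ be any subspace of $W_0$ of dimension $k-n$. Take an automorphism of
$W_0$ that sends $\cN_a$ to $\cN$, and extend it to $\R^k$ by fixing one vector of
sum one. The result is an invertible matrix $P_a$ with column sums one and
$\ker(EP_a)=\cN_a$. We may therefore prescribe these kernels freely.

For (b), let $W=\{w\in W_0:\sum_s\xi_s^nw_s=0\}$, which has dimension at least
$k-2$. Choose subspaces $\cN_a\subseteq W$ whose sum is direct. Suppose that a flow
of depth $2$ has zero output. Then $x_{(a,o),b}\in\cN_b$ for all $a,o,b$. Fix $a$
and put $w=P_ax_{\emptyset,a}$. By \eqref{eq:flow}, $D_ow\in W$ for every $o$. Hence
$\sum_s\xi_s^jw_s=0$ for $0\le j\le2n-1$. Since $2(k-n)\le m(k-n)\le k-2$, we have
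$k\le2n-2$, and the Vandermonde determinant gives $w=0$. Thus $x_{\emptyset,a}=0$
and $\sum_bx_{(a,o),b}=0$. As the sum of the $\cN_b$ is direct, the flow is zero.

For (c), choose the $\cN_a$ so that together they span $W_0$. Given
$(y,(v_a)_a)\in Y$, pick $x_a$ with $EP_ax_a=v_a$, which is possible because $EP_a$
has rank $n$. The vector $y-\sum_ax_a$ lies in $W_0$, so it equals $\sum_az_a$ for
some $z_a\in\cN_a$. Then $(x_a+z_a)_a$ is a preimage.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:neg}}\label{app:neg}

\paragraph{Part (a).}
Split $s$ into two states $s^+$ and $s^-$. Whenever the process would start in or
move to $s$, a fresh coin sends it to $s^+$ with probability $\lambda$, and to $s^-$
otherwise. Both copies have the observation and transition probabilities of $s$,
except that action $a$ in $s^+$ draws the next state from $\nu$.

Write $\alpha=\prv(a|h,s)$. At history $h$, the new expert plays $a$ with
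probability $0$ in $s^+$ and $\alpha/(1-\lambda)$ in $s^-$. In both copies, given
that it does not play $a$, it plays $b$ with probability $\prv(b|h,s)/(1-\alpha)$.
In the other states it follows $\prv$.

Averaging over the coin restores $\prv(\cdot|h,s)$, and the pair $(s^+,a)$ never
occurs. Hence the model fits. Under a standard policy the coin is independent of the
action, so action $a$ in state $s$ draws the next state from
$(1-\lambda)P_ae_s+\lambda\nu$.

\paragraph{Part (b).}
For $h=h_t$, write $y_h(s)=p^0(h,S_t=s)$ and $x_{h,a}(s)=p^0(h,A_t=a,S_t=s)$, and
put $x_h=(x_{h,a})_a$. By Lemma~\ref{lem:generic}(c), we may assume that $\theta$ is
positive and that $\Phi_\theta$ maps onto $Y$. Then every $x_{h,a}$ is positive. For
$\theta'$ near $\theta$, the map $\Phi_{\theta'}$ has a right inverse
$\Phi_{\theta'}^\dagger$ on $Y$ that is continuous in $\theta'$.

Start from $y'_{(o_0)}=D'_{o_0}\mu'$, and define recursively
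\[
x'_h=x_h+\Phi_{\theta'}^\dagger
\Bigl[\bigl(y'_h,\,(p^0(h,a,\cdot))_a\bigr)-\Phi_{\theta'}x_h\Bigr],
\qquad y'_{(h,a,o)}=D'_oP'_a\,x'_{h,a}.
\]
We check by induction that $\one y'_h=p^0(h)$. At time $0$ this is the assumption
$E'\mu'=E\mu$. If it holds at $h$, then the bracket lies in $Y$, and so
\[
\sum_ax'_{h,a}=y'_h,\qquad E'P'_a\,x'_{h,a}=p^0(h,a,\cdot).
\]
The second identity gives the claim at $(h,a,o)$.

The finitely many vectors $x'_{h,a}$ are continuous in $\theta'$, and equal
$x_{h,a}$ at $\theta'=\theta$. They are thus positive for $\theta'$ near $\theta$.
The policy $q(a|h,s,i=0)=x'_{h,a}(s)/y'_h(s)$ realises them, and the resulting model
fits.

\paragraph{Part (c).}
For each action $d$, let $\Pi_d$ be the diagonal matrix with entries $\prv(d|s)$.
Choose an action $b\ne a$, and set
\[
C_a=(P'_a)^{-1}P_a\Pi_a,\qquad C_b=\Pi_a+\Pi_b-C_a,\qquad P'_b=P_b\Pi_bC_b^{-1}.
\]
For the other actions, put $C_d=\Pi_d$ and $P'_d=P_d$. For every $d$ we have
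$P'_dC_d=P_d\Pi_d$ and $\one C_d=\one\Pi_d$, and also $\sum_dC_d=I$. In particular
$P'_b$ has column sums one.

For $P'_a$ close to $P_a$, continuity shows that the inverses exist, and that $P'_b$
and all the vectors $C_dy_h$ are positive. The policy
$q(d|h,s,i=0)=(C_dy_h)(s)/y_h(s)$ is then well defined. By induction on the length
of $h$, it produces the same vectors $y_h$ as the true model, so the new model fits.
\qed

\subsection{Proof of Theorem~\ref{th:threshold}}\label{app:threshold}

(a) By Lemma~\ref{lem:generic}(a,b), almost every $\theta$ is positive and has $F$
injective, at depth $1$ if $k\le n$ and at depth $2$ otherwise.
Proposition~\ref{prop:sat}(a) and Fubini's theorem give saturation for almost every
pair $(\theta,\prv)$. Theorem~\ref{th:bound} then applies.

(b) Fix $(h_t,a_t,o_{t+1})$, and let $J(\theta)=\one f(h_{t+1})/\one f(h_t)$. This is
a rational function whose denominator is positive whenever $E$ is positive. If every
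column of $P_{a_t}$ equals $e_s$, then $J=E[o_{t+1},s]$. So $J$ is not independent
of $P_{a_t}$. Hence, for some direction that moves a single column of $P_{a_t}$
within its simplex, the derivative of $J$ is a nonzero rational function. It is
therefore nonzero almost everywhere.

There are countably many triples $(h_t,a_t,o_{t+1})$. For almost every
$(\theta,\prv)$, all the chosen derivatives are thus nonzero, and both $\theta$ and
$\prv$ are positive. Small changes of the chosen column then move $J$ over an open
interval around its true value.

It remains to realise each such change by a model that fits. If $|\cZ|>|\cS|$, we
use Proposition~\ref{prop:neg}(a) and pad the model with unreachable states. A
suitable $\lambda$ exists because the expert is positive and $H$ is finite. As $\nu$
varies, $(1-\lambda)P_ae_s+\lambda\nu$ covers a neighbourhood of the positive column
$P_ae_s$ in the simplex. If $|\cZ|=|\cS|$, then \eqref{eq:threshold} fails, and
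Proposition~\ref{prop:neg}(b) applies because $E$ and $\mu$ are unchanged. \qed

\end{document}
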